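\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lopt}{\cL^{\mathrm{opt}}}
\newcommand{\Lsym}{\cL^{\mathrm{sym}}}
\newcommand{\Aopt}{A^{\mathrm{opt}}}
\newcommand{\Asym}{A^{\mathrm{sym}}}
\newcommand{\Arot}{A^{\mathrm{rot}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cat}{Cat}
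\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{How Fast Can Looped Transformers Solve\\ Linear Regression In-context?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear attention layer that is looped $L$ times can run $L$ steps of preconditioned gradient descent on the $n$ examples in its prompt. For Gaussian regression in dimension $d$, Gatmiry et al.\ located the optimal preconditioner approximately when $n$ is exponentially large in $L$. Later work improved the upper bounds on the loss, and found that for $L=d=2$ the optimum need not be symmetric. This leaves a basic question: \emph{how much does each loop gain at the global optimum?} We show that the minimal population loss is $d\cdot\Theta((d+L)/n)^L$ as soon as $n\gtrsim d+L$, and we find the sharp constant when $1\ll L\ll d\ll n$. The best symmetric preconditioner is always an exact multiple of the inverse covariance, and it contracts the loss by $(4+o(1))d/n$ per loop. The global optimum contracts it by $(2+o(1))d/n$ per loop. An explicit skew-symmetric term attains this rate, and we prove that no preconditioner does better. We also show that, for every covariance, gradient flow from any symmetric initialization converges exponentially fast to the symmetric optimum. It therefore misses the global optimum by a factor exponential in $L$.
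\end{abstract}

\section{Introduction}

Transformers can be trained to fit a linear function to examples given in their prompt \citep{garg}. One explanation is that their layers carry out an iterative solver, since a linear attention layer can express a step of gradient descent \citep{oswald,akyurek}. Looped Transformers, which apply one layer many times, are the simplest deep models in which this explanation can be tested mathematically.

\citet{gatmiry} began this study. Their main theorem concerns $L$ loops and prompts of $n$ Gaussian examples with covariance $\Sigma\in\R^{d\times d}$. It assumes $n\ge 64L^2d^416^L$. It bounds the optimal loss by $8Ld^24^L/\sqrt n$, and it places the optimal preconditioner within relative distance $8(8Ld^2/\sqrt n)^{1/(2L)}$ of $\Sigma^{-1}$. Their analysis treats the preconditioner as a symmetric matrix. The architecture does not impose symmetry, however, and \citet{ott} proved that for $L=d=2$ and $n\ge15$ the minimizers have a skew-symmetric part. It has remained unclear whether this is a small correction or changes the rate of the algorithm, and what the best rate is.

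We show that it changes the rate, and we determine the new one. For $1\ll L\ll d\ll n$,
\[
\Big(\frac{\text{loss}}{d}\Big)^{1/L}\quad\text{is}\quad
\begin{cases}
(4+o(1))\,d/n&\text{for the best looped model with a symmetric preconditioner,}\\
(2+o(1))\,d/n&\text{for the best looped model,}\\
\text{at most }(1+o(1))\,d/n&\text{for the best model with $L$ untied layers.}
\end{cases}
\]
The first and last constants are those of gradient descent and of Chebyshev iteration. The middle line is our main result. In detail, our contributions are the following.

\begin{itemize}
\item We identify the minimizer over symmetric preconditioners exactly. For all $n,d,L$, including $n<d$, it is unique and is a scalar multiple of $\Sigma^{-1}$.
\item For arbitrary preconditioners and $n\gtrsim d+L$, we prove that the optimal loss is $d\cdot\Theta((d+L)/n)^L$. Our bound on the distance from a global minimizer to $\Sigma^{-1}$ decays as $n^{-1/2}$, in place of $n^{-1/(4L)}$.
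\item We prove a lower bound with the constant $2$ that holds for every preconditioner and every number of loops, and we give an explicit preconditioner that matches it.
\item We prove gradient dominance on symmetric matrices with no threshold on the loss. For $n\gtrsim d+L$ and any $\Sigma$, this gives convergence of gradient flow to the exact symmetric minimizer.
\end{itemize}

\section{Related Work}

\textbf{In-context learning with linear attention.}
For one layer, \citet{ahn} found the global minimizer and \citet{zhang} proved convergence of gradient flow. For deep untied models, \citet{ahn} showed that there are approximately stationary points whose preconditioners are multiples of $\Sigma^{-1}$.

\textbf{Looped Transformers.}
\citet{giannou} and \citet{yang} demonstrated that looped models can express and learn iterative computations. We work in the setting of \citet{gatmiry}, and the idea of proving convergence through gradient dominance with exponent $2-1/L$ is theirs. \citet{chenbypass} construct weights for a related task whose error decays exponentially in $L$ with $O(d)$ examples. \citet[Appendix A.3]{huang} improve the gradient flow analysis and reach polynomially small loss. \citet{bordelon} show that on isotropic data the flow from zero stays among scalar matrices, and they compute its limit from the Marchenko--Pastur law. These results give upper bounds on the optimal loss. The work closest to our main theorem is that of \citet{ott}, who discovered the skew-symmetric component, proved that it appears for $L=d=2$, and observed it numerically for other sizes. We know of no earlier lower bound of the right order for general preconditioners and general $L$, and of no earlier exponential separation between symmetric and general preconditioners.

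\textbf{Acceleration.}
Untied layers can implement Chebyshev iteration \citep{gatmirydepth}. Momentum becomes available with chain of thought \citep{cai} or with extra connections between loops \citep{chenloop}. The acceleration studied here uses one fixed matrix and no memory. It is similar in spirit to speeding up a diffusion by an antisymmetric drift \citep{hwang}, except that our matrix must be chosen before the Hessian is seen.

\textbf{Random matrix methods.}
Our lower bound uses Hermitization \citep{girko} and an approximate matrix Dyson equation in the style of \citet{haagerup}. Its key estimate is a non-Hermitian analogue of the subordination inequality for semicircular convolution \citep{biane}. The treatment of small singular values is inspired by regularity results under finite free Fisher information \citep{banna}.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The letters $c,C$ denote positive absolute constants that may change from line to line. The constants $C_0,C_1$ are fixed, absolute and sufficiently large.

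\subsection{Linear regression ICL setup}

Fix a positive definite $\Sigma$. The inputs $x_1,\dots,x_n,x_q\sim\mathcal N(0,\Sigma)$ and the regressor $w^*\sim\mathcal N(0,\Sigma^{-1})$ are independent. With $X=[x_1,\dots,x_n]$ and $y=X^\top w^*$, the model must predict $y_q=x_q^\top w^*$ from the prompt
\[
Z^{(0)}=\begin{bmatrix}X&x_q\\ y^\top&0\end{bmatrix}.
\]

\subsection{Linear looped Transformer}

All our statements concern the parameterization of \citet{gatmiry}. For $A\in\R^{d\times d}$ and $u\in\R^d$, one loop is the map
\[
Z^{(t+1)}=Z^{(t)}-\frac1nPZ^{(t)}M\,Z^{(t)\top}QZ^{(t)},\qquad
Q=\begin{bmatrix}A&0\\0&0\end{bmatrix},\quad
P=\begin{bmatrix}0&0\\u^\top&1\end{bmatrix},\quad
M=\begin{bmatrix}I_n&0\\0&0\end{bmatrix}.
\]
The prediction after $L$ loops is $\hat y=-Z^{(L)}_{d+1,n+1}$.

\subsection{Loss function on the weights}

The population loss is $\cL(A,u)=\E(\hat y-y_q)^2$. We use the whitened variables
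\[
B=\Sigma^{1/2}A^\top\Sigma^{1/2},\qquad G=\Sigma^{-1/2}X,\qquad S=\frac1nGG^\top .
\]
The entries of $G$ are independent standard Gaussians, and $B$ is symmetric exactly when $A$ is. The following reduction is standard \citep{ahn,ott}.

\begin{proposition}[Form of the loss]\label{prop:loss}
Let $F(B)=\E\|(I-BS)^L\|_F^2$. Then
\[
\cL(A,u)=F(B)+\E\big\|\big((I-BS)^L-I\big)\Sigma^{1/2}u\big\|^2 .
\]
\end{proposition}

\begin{proof}
The first $d$ rows of $Z^{(t)}$ never change. By induction its last row is $[(w^*-w_t)^\top X,\ -w_t^\top x_q]$, where $w_0=0$ and $w_{t+1}=w_t+\frac1nA^\top XX^\top(w^*+u-w_t)$. Hence
\begin{equation}\label{eq:error}
\Sigma^{1/2}(w^*-w_L)=(I-BS)^L\Sigma^{1/2}(w^*+u)-\Sigma^{1/2}u .
\end{equation}
The loss is the expected squared norm of this vector, and $\Sigma^{1/2}w^*\sim\mathcal N(0,I)$.
\end{proof}

Let $\Lopt$ be the infimum of $\cL$ over all $(A,u)$, and $\Lsym$ the infimum when $A$ is symmetric. We put
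\[
\gamma=\frac dn,\qquad \eps=\sqrt{\frac{d+L}{n}},\qquad W=\frac{S-I}{\sqrt\gamma}.
\]

\subsection{Choice of the preconditioner}\label{sec:choice}

When $1\ll d\ll n$, the matrix $W$ resembles a symmetric Gaussian matrix with spectrum $[-2,2]$. The choice $B=I$ gives $I-BS=-\sqrt\gamma\,W$, whose spectral radius is about $2\sqrt\gamma$. Now let $B=I+\sqrt\gamma K$ with $K$ skew-symmetric, so that $I-BS\approx-\sqrt\gamma(W+K)$. If $K$ is Gaussian with the same variance as $W$, then $W+K$ resembles a matrix with independent entries. Its Frobenius norm is larger than that of $W$, but its eigenvalues fill a disc of radius only $\sqrt2$.

By rotation invariance only the spectrum of $K$ matters, so we can make it deterministic. For $1\le j\le d/2$, define $\kappa_j\in[0,2]$ by $\int_{\kappa_j}^2\frac{1}{2\pi}\sqrt{4-x^2}\,dx=j/d$. Let $K$ be block diagonal with blocks $\left[\begin{smallmatrix}0&\kappa_j\\-\kappa_j&0\end{smallmatrix}\right]$, followed by a zero if $d$ is odd. Define
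\[
\Arot=\Sigma^{-1/2}(I+\sqrt\gamma K)^\top\Sigma^{-1/2}.
\]
This matrix does not depend on $L$.

\begin{table}[t]
\centering
\caption{Overview of the results. The covariance $\Sigma$ is arbitrary throughout.}
\begin{tabular}{lll}
\toprule
Result&Regime&Description\\
\midrule
Theorem~\ref{thm:sym}&all $n,d,L$&The symmetric minimizer is $(a_*\Sigma^{-1},0)$\\
Theorem~\ref{thm:opt}&$n\gtrsim d+L$&$\Lopt=d\cdot\Theta((d+L)/n)^L$\\
Theorem~\ref{thm:sharp}(1)&$1\ll d\ll n$, all $L$&No preconditioner beats the rate $2d/n$\\
Theorem~\ref{thm:sharp}(2,3)&$1\ll L\ll d\ll n$&$\Arot$ has rate $2d/n$; the best symmetric rate is $4d/n$\\
Theorems~\ref{thm:flow}, \ref{thm:dom}&$n\gtrsim d+L$&Convergence from every symmetric initialization\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main results}

We start with symmetric preconditioners. The function $\varphi(a)=\E\tr(I-aS)^{2L}$ is strictly convex and coercive, and $\varphi'(0)=-2Ld$. So it has a unique minimizer $a_*>0$.

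\begin{theorem}[The symmetric optimum]\label{thm:sym}
For all $n,d,L\ge1$, the unique minimizer of $\cL(A,u)$ over symmetric $A$ and arbitrary $u$ is $\Asym=a_*\Sigma^{-1}$, $u=0$. If $n\ge C_0(d+L)$, then $|1-a_*|\le C\eps$.
\end{theorem}

\begin{theorem}[The global optimum]\label{thm:opt}
For all $n,d,L\ge1$, the loss $\cL$ has a global minimizer, and every global minimizer has $u=0$. If $n\ge C_0(d+L)$, then:
\begin{enumerate}
\item $d\,(c\eps)^{2L}\le\Lopt\le\Lsym\le d\,(C\eps)^{2L}$.
\item If $\theta:=d^{1/L}(d+L)/\sqrt n\le c$, every global minimizer satisfies $\|\Sigma^{1/2}\Aopt\Sigma^{1/2}-I\|\le C\theta$.
\end{enumerate}
\end{theorem}

Since $\theta\le2Ld^2/\sqrt n$, this strengthens both conclusions of \citet[Theorem 3.2]{gatmiry}, up to absolute constants, and it does so without assuming symmetry. Our main theorem finds the constant in the base of the exponential. Let $\Cat_L=\frac1{L+1}\binom{2L}{L}$.

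\begin{theorem}[The optimal rate]\label{thm:sharp}\leavevmode
\begin{enumerate}
\item Suppose that $\delta:=C_1(d/n+1/d)^{1/54}\le1$. Then for every $L\ge1$ and every $(A,u)$,
\[
\cL(A,u)\ge\frac{d}{2(L+1)}\Big((2-\delta)\frac dn\Big)^L .
\]
\item Along any sequence with $L/d\to0$ and $d/n\to0$,
\[
\cL(\Arot,0)\le d\Big((2+o(1))\frac dn\Big)^L .
\]
\item Along any such sequence, $\Lsym=d\,\Cat_L\big((1+o(1))d/n\big)^L$.
\end{enumerate}
In particular, if also $L\to\infty$, then $(\Lopt/d)^{1/L}=(2+o(1))d/n$ and $\Lsym/\Lopt=(2+o(1))^L$.
\end{theorem}

\begin{remark}
The sequence $\Cat_L^{1/L}$ increases to $4$, and $\Cat_5=42>2^5$. So for $L\ge5$, far enough along any sequence as in part 2, no global minimizer is symmetric. Part 1 also measures the cost of weight sharing. In the same regime, $L$ untied layers with Chebyshev step sizes have loss at most $4d((1+o(1))d/n)^L$ (Appendix~\ref{app:upper}). For large $L$ this is exponentially smaller than $\Lopt$.
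\end{remark}

We turn to training. Write $\gap(A)=\cL(A,0)-\Lsym$ and $\lambda_0=\lambda_{\min}(\Sigma)$. Let $\alpha=c_2^L\eps^{2L-2}$, where $c_2$ is a small absolute constant. Gradients are taken with respect to all entries of $A$.

\begin{theorem}[Convergence of the gradient flow]\label{thm:flow}
Let $n\ge C_0(d+L)$. Run gradient flow on $\cL$ from $u(0)=0$ and any symmetric $A(0)$. Then $u(t)=0$, the matrix $A(t)$ stays symmetric, and
\begin{enumerate}
\item $\gap(A(t))\le e^{-\alpha\lambda_0^2t}\gap(A(0))$, and if $L\ge2$ also $\gap(A(t))\le\big(72d/(\lambda_0^2t)\big)^{L/(L-1)}$;
\item $\|A(t)-\Asym\|_F\le e^{-\alpha\lambda_0^2t}\|A(0)-\Asym\|_F$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Gradient dominance]\label{thm:dom}
If $n\ge C_0(d+L)$, then every symmetric $A$ satisfies
\[
\|\nabla_A\cL(A,0)\|_F^2\ge\lambda_0^2\max\Big\{\frac{\gap(A)^{2-1/L}}{36d},\ \alpha\gap(A)\Big\}.
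\]
\end{theorem}

\begin{remark}
A factor $d^{1-1/L}$ in the first denominator is unavoidable: for $\Sigma=I$ and $A=0$ the loss is $d$ and the gradient is $-2LI$. Theorems~\ref{thm:sharp} and~\ref{thm:flow} together show that, for $1\ll L\ll d\ll n$, population gradient flow from zero converges to a point whose loss is $(2+o(1))^L$ times the optimum.
\end{remark}

\section{Proof Ideas}

The argument has three parts.
\begin{itemize}
\item On symmetric matrices, $F$ is a convex function plus a nonnegative term that vanishes at scalar matrices (Lemma~\ref{lem:convex}). Along rays from $a_*I$, the derivative of the second term is small relative to that of the first (Lemma~\ref{lem:radial}).
\item For $\Arot$, we make the comparison of Section~\ref{sec:choice} rigorous by a coupling in operator norm.
\item For the lower bound, we show that no deterministic matrix can be added to $W$ so as to confine its spectrum to a disc of radius appreciably below $\sqrt2$ (Theorem~\ref{thm:eigs}).
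\end{itemize}

Every real square matrix satisfies $\|Y\|_F^2=\tr Y^2+\frac12\|Y-Y^\top\|_F^2$. With $T=I-BS$, this gives
\begin{equation}\label{eq:split}
F=F_0+F_1,\qquad F_0(B)=\E\tr T^{2L},\qquad F_1(B)=\tfrac12\E\|T^L-(T^L)^\top\|_F^2 .
\end{equation}
\citet[Lemma 4.1]{gatmiry} identify the loss with $F_0$. The term $F_1$ does not vanish in general, even for symmetric $B$: when $L=1$ it equals $(d\tr B^2-(\tr B)^2)/n$. We therefore keep it, and we use no result of that paper in our proofs. For symmetric $B$, put
\[
V=B-a_*I,\qquad \cD(B)=\langle\nabla F_0(B),V\rangle .
\]

\begin{lemma}[The convex part]\label{lem:convex}
For all $n,d,L$, the function $F_0$ is convex on symmetric matrices, and $\cD(B)\ge2L(4d)^{1-L}\|V\|_F^{2L}$.
\end{lemma}

\begin{lemma}[Radial derivatives]\label{lem:radial}
If $n\ge C_0(d+L)$ and $B$ is symmetric, then $|\langle\nabla F_1(B),V\rangle|\le\frac12\cD(B)$ and $\cD(B)\ge6\alpha\|V\|_F^2$.
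\end{lemma}

Convexity is lost for general $B$. There we start from Schur's inequality,
\begin{equation}\label{eq:schur}
F(B)\ge\E\sum_{i=1}^d|\lambda_i(I-BS)|^{2L},
\end{equation}
and study the eigenvalues through their logarithmic potential. For $\Omega\in\C^{d\times d}$ and $\eta>0$, let
\[
U_\eta(\Omega)=\frac1{2d}\E\log\det\big((\Omega+W)(\Omega+W)^*+\eta^2I\big),\qquad \beta=(\gamma+1/d)^{1/2}.
\]
The next two lemmas hold uniformly in $\Omega$. This lets us treat all preconditioners without any a priori bound on them.

\begin{lemma}[Small singular values]\label{lem:wegner}
Let $n\ge C_0d$ and $\Omega\in\C^{d\times d}$. Let $\sigma_i$ be the singular values of $\Omega+W$, and $k(s)=\#\{i:\sigma_i\le s\}$. Then for all $s,\eta>0$,
\[
\E\,k(s)^2\le Cd^2s,\qquad \frac1{2d}\E\sum_i\log\Big(1+\frac{\eta^2}{\sigma_i^2}\Big)\le C\sqrt\eta .
\]
\end{lemma}

\begin{lemma}[Curvature of the potential]\label{lem:curv}
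Let $n\ge C_0d$, $0<\eta\le1$ and $\beta\le c\eta^4$. For all $\Omega\in\C^{d\times d}$ and $t>0$,
\[
U_\eta(\Omega+tI)-2U_\eta(\Omega)+U_\eta(\Omega-tI)\le\frac{t^2}2+\frac{C\beta}{\eta^4}.
\]
\end{lemma}

Informally, the potential has second derivative at most $1/2$ in the real direction. If a probability measure is supported in a disc of radius $R$, the average of this second derivative over the disc is $1/R^2$. This forces $R^2\ge2$. Allowing some mass outside the disc gives the following statement.

\begin{theorem}[Many eigenvalues are large]\label{thm:eigs}
Let $\delta=C_1\beta^{1/27}\le1$. For every invertible $B$ and every $s\in[0,2]$,
\[
\frac1d\,\E\,\#\big\{i:|\lambda_i(I-BS)|^2>s\gamma\big\}\ge\frac{2-\delta/2-s}{4}.
\]
\end{theorem}

\subsection{More loops at test time}

\citet{gatmiry} ask why a trained model keeps improving when it is looped more often than during training. The limit of the flow in Theorem~\ref{thm:flow} has the optimal order of loss at larger depths too.

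\begin{corollary}\label{cor:more}
Let $\Asym$ be the symmetric optimum for $L$ loops. If $L'\ge L$ and $n\ge C_0(d+L')$, then $(\Asym,0)$ run for $L'$ loops has loss at most $d\,(C(d+L')/n)^{L'}$.
\end{corollary}

\section{Conclusion}

Gradient descent preconditioned by a multiple of $\Sigma^{-1}$ is exactly the best symmetric algorithm available to the looped model, and gradient flow from a symmetric initialization finds it. The best algorithm overall also rotates the gradient, which halves the contraction factor of every loop when $1\ll L\ll d\ll n$.

Several questions remain. We determine the optimal rate but not the global minimizer itself, and $\Arot$ is only shown to be optimal up to a factor $e^{o(L)}$. We do not know the sharp rate when $d/n$ is a fixed constant. Our convergence theorem does not cover $n\lesssim d+L$. Finally, it would be interesting to know whether training from a non-symmetric initialization reaches the rate $2d/n$.

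\appendix
\section{Optimal Loss and Convergence for Looped Transformers}

\subsection{Standard facts}

For a scalar random variable write $\|Y\|_{(p)}=(\E|Y|^p)^{1/p}$. The law of $S$ is orthogonally invariant. Hence $F$ and $F_0$ are invariant under $B\mapsto OBO^\top$ for orthogonal $O$.

\paragraph{Extreme singular values.}
Let $n\ge d$. With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ lie within $\sqrt d+t$ of $\sqrt n$ \citep[Theorem II.13]{davidson}. For $d\ge2$, $n\ge d+4$ and $t\ge1$, we have $\Prob\big(\sigma_{\min}(G)^{-1}\ge te\sqrt n/(n-d+1)\big)\le t^{-(n-d+1)}$ \citep[Proposition 10.4]{halko}. Integrating these tails, and adding a row to $G$ if $d=1$, gives
\begin{equation}\label{eq:moments}
\big\|\,\|S-I\|\,\big\|_{(p)}\le C\sqrt{\frac{d+p}n},\qquad \big\|\,\|S^{-1}\|\,\big\|_{(p)}\le C\qquad\text{if }p\ge1\text{ and }n\ge C(d+p).
\end{equation}
The first tail bound also gives
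\begin{equation}\label{eq:edge}
\big\|(\|W\|-2)_+\big\|_{(p)}\to0\qquad\text{if }p/d\to0\text{ and }d/n\to0 .
\end{equation}

\paragraph{Schur complements.}
Let $n\ge d$, and partition $S$ with a leading $k\times k$ block. Then $\Theta=S_{11}-S_{12}S_{22}^{-1}S_{21}$ is independent of $(S_{12},S_{22})$, and $n\Theta$ is a standard $k\times k$ Wishart matrix with $n-d+k$ degrees of freedom \citep[Theorem 3.2.10]{muirhead}.

\paragraph{Polynomial weights.}
If $q\ge0$ is a polynomial of degree at most $4L$ in the entries of $G$, and $Y\ge0$ is any random variable, then
\begin{equation}\label{eq:weight}
\E[Yq]\le81\,\|Y\|_{(2L)}\,\E q .
\end{equation}
Indeed, hypercontractivity gives $\|q\|_{(4)}\le3^{2L}\|q\|_{(2)}$ \citep[Theorem 5.10]{janson}. Together with $\|q\|_{(2)}\le\|q\|_{(1)}^{1/3}\|q\|_{(4)}^{2/3}$, this yields $\|q\|_{(2)}\le3^{4L}\|q\|_{(1)}$. For the exponent $p'$ conjugate to $2L$ we get $\|q\|_{(p')}\le\|q\|_{(1)}^{1-1/L}\|q\|_{(2)}^{1/L}\le81\,\E q$. Now apply H\"older's inequality.

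\subsection{The symmetric optimum}

For symmetric $B$, define
\[
H=I-S^{1/2}BS^{1/2},\qquad H_0=I-a_*S,\qquad \Delta=H-H_0=-S^{1/2}VS^{1/2},
\]
\[
\Gamma=2L\tr\big[(H^{2L-1}-H_0^{2L-1})\Delta\big].
\]
By cyclicity of the trace, $F_0(B)=\E\tr H^{2L}$, and $\Gamma$ is a polynomial of degree at most $4L$ in $G$.

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
The map $H\mapsto\tr H^{2L}$ is convex on symmetric matrices, and $H$ is affine in $B$. So $F_0$ is convex there. By invariance, $\nabla F_0(a_*I)$ is a scalar matrix. Its trace is $\varphi'(a_*)=0$, so it vanishes. Therefore
\[
\cD(B)=\langle\nabla F_0(B)-\nabla F_0(a_*I),V\rangle=\E\Gamma .
\]
Let $(x_i,p_i)$ and $(y_j,q_j)$ be orthonormal eigenpairs of $H$ and $H_0$. Put $\pi_{ij}=(p_i^\top q_j)^2$, so that $\sum\pi_{ij}=d$. Since $p_i^\top\Delta q_j=(x_i-y_j)p_i^\top q_j$,
\[
\Gamma=2L\sum_{i,j}\pi_{ij}(x_i^{2L-1}-y_j^{2L-1})(x_i-y_j).
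\]
For real $x,y$ we have
\[
(x^{2L-1}-y^{2L-1})(x-y)\ge\tfrac12(x^{2L-2}+y^{2L-2})(x-y)^2\ge4^{1-L}(x-y)^{2L}.
\]
In the first inequality the difference of the two sides is $\frac12(x^{2L-2}-y^{2L-2})(x^2-y^2)\ge0$. The second follows from convexity of $x^{2L-2}$. The first inequality gives
\begin{equation}\label{eq:gamma}
\Gamma\ge L\|H^{L-1}\Delta\|_F^2+L\|H_0^{L-1}\Delta\|_F^2 .
\end{equation}
The second, with Jensen's inequality, gives $\E\Gamma\ge2L(4d)^{1-L}(\E\|\Delta\|_F^2)^L$. Finally,
\[
\E\|\Delta\|_F^2=\E\tr(VSVS)=(1+1/n)\|V\|_F^2+(\tr V)^2/n\ge\|V\|_F^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
We have $F_1\ge0$ and $F_1(a_*I)=0$. For symmetric $B$, Lemma~\ref{lem:convex} therefore gives
\[
F(B)-F(a_*I)\ge F_0(B)-F_0(a_*I)=\int_0^1\cD(a_*I+sV)\frac{ds}s\ge(4d)^{1-L}\|V\|_F^{2L}.
\]
So $a_*I$ is the unique symmetric minimizer of $F$.

We claim that the second term in Proposition~\ref{prop:loss} is positive whenever $B\neq0$ and $u\ne0$, whether or not $B$ is symmetric. If it vanishes, then $((I-BS)^L-I)v$, with $v=\Sigma^{1/2}u$, is the zero polynomial in $G$. Its part of degree two is $-LBSv$. Hence $(x^\top v)Bx=0$ for all $x\in\R^d$, which forces $B=0$ or $v=0$. This proves the claim, and so $u=0$ at the minimizer.

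If $n\ge C_0(d+L)$, then Jensen's inequality and \eqref{eq:moments} give
\begin{equation}\label{eq:upper}
d(1-a_*)^{2L}\le\varphi(a_*)=\Lsym\le\varphi(1)\le d\,(C\eps)^{2L}.
\end{equation}
In particular $|1-a_*|\le C\eps$.
\end{proof}

Since $\eps^2\le1/C_0$, we may assume $a_*\in[\frac12,2]$ whenever $n\ge C_0(d+L)$. Corollary~\ref{cor:more} then follows from $\|I-a_*S\|\le C\eps+2\|S-I\|$ and \eqref{eq:moments} with $p=2L'$.

\subsection{The lower bound for arbitrary preconditioners}

Assume $n\ge C_0d$. Let $E^{ij}=e_ie_j^\top+e_je_i^\top$, and let $\partial_{ij}$ be the derivative in $W$ along $E^{ij}$. For every $Y\in\C^{d\times d}$,
\begin{equation}\label{eq:twirl}
\sum_{i,j=1}^dE^{ij}YE^{ij}=2(\tr Y)I+2Y^\top .
\end{equation}
The density of $S$ is proportional to $(\det S)^{(n-d-1)/2}e^{-n\tr S/2}$, and it vanishes on the boundary of the positive definite cone. Integration by parts gives the Stein--Haff identity: for smooth bounded $f$ with bounded gradient,
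\begin{equation}\label{eq:stein}
\E[\Xi_{ij}f(W)]=\frac1d\E[\partial_{ij}f(W)],\qquad \Xi=\frac1{\sqrt\gamma}\Big(I-\frac{n-d-1}nS^{-1}\Big).
\end{equation}
Direct computation shows that $\Xi-W=\sqrt\gamma\,(\frac{d+1}dI-W^2)S^{-1}$. By \eqref{eq:moments},
\begin{equation}\label{eq:score}
\E\|\Xi-W\|\le C\sqrt\gamma,\qquad \E\|\Xi\|\le C .
\end{equation}
Let $J=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Given $\Omega$, define the Hermitian matrices
\[
\cH_0=\begin{bmatrix}0&\Omega\\\Omega^*&0\end{bmatrix},\qquad \cH=\cH_0+J\otimes W .
\]
The eigenvalues of $\cH$ are $\pm\sigma_i$. The matrix $\cH^2$ is block diagonal, and each of its two blocks has eigenvalues $\sigma_i^2$.

\begin{proof}[Proof of Lemma~\ref{lem:wegner}]
Let $h(x)=\arctan(x/s)$. Its divided differences $h[x,y]$ are nonnegative, and they are at least $1/(2s)$ on $[-s,s]^2$. The spectral projection of $\cH$ on $[-s,s]$ has the form $\Pi_1\oplus\Pi_2$, where both projections have rank $k(s)$.

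Put $f_{ij}=\tr[(J\otimes E^{ij})h(\cH)]$, and let $(x_a,\psi_a)$ be orthonormal eigenpairs of $\cH$. The formula for the derivative of a matrix function gives
\[
\partial_{ij}f_{ij}=\sum_{a,b}h[x_a,x_b]\,|\psi_a^*(J\otimes E^{ij})\psi_b|^2\ge\frac1s\|\Pi_1E^{ij}\Pi_2\|_F^2 .
\]
By \eqref{eq:twirl}, $\sum_{i,j}\|\Pi_1E^{ij}\Pi_2\|_F^2=2k(s)^2+2\tr(\Pi_1\Pi_2^\top)\ge2k(s)^2$. Apply \eqref{eq:stein} to $f_{ij}$ and sum over $i,j$:
\[
\frac{2}{ds}\E\,k(s)^2\le2\,\E\tr[(J\otimes\Xi)h(\cH)]\le2\pi d\,\E\|\Xi\| .
\]
With \eqref{eq:score}, this proves the first claim. It implies $\E k(s)\le Cd\sqrt s$, and hence
\[
\frac1{2d}\E\sum_i\log\Big(1+\frac{\eta^2}{\sigma_i^2}\Big)=\frac1d\int_0^\infty\E k(s)\,\frac{\eta^2\,ds}{s(s^2+\eta^2)}\le C\sqrt\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Identify a $2\times2$ matrix $\Lambda$ with $\Lambda\otimes I_d$ when it acts on $\C^{2d}$. Let $\tau:\C^{2d\times2d}\to\C^{2\times2}$ apply $\frac1d\tr$ to each block. This map does not increase the operator norm. Put
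\[
\cR=(\cH-\mathrm i\eta)^{-1},\qquad m=\E\,\tau(\cR).
\]
The matrix $\im\cR=(\cR-\cR^*)/(2\mathrm i)=\eta(\cH^2+\eta^2)^{-1}$ is block diagonal, and its blocks have equal traces. So $m=m_0+\mathrm ivI_2$ with $m_0$ Hermitian and $v>0$.

\emph{Step 1: a self-consistent equation.}
We have $\Xi=\frac12\sum\Xi_{ij}E^{ij}$ and $\partial_{ij}\cR=-\cR(J\otimes E^{ij})\cR$. By \eqref{eq:stein} and \eqref{eq:twirl},
\[
\E[(J\otimes\Xi)\cR]=-\E[J\tau(\cR)J\,\cR]-\frac1d\E[J\tilde\cR J\,\cR],
\]
where $\tilde\cR$ is obtained by transposing each block of $\cR$. Note that $\|\tilde\cR\|\le2/\eta$.

Resampling one of the $d$ independent rows of $G$ changes one row and one column of $W$. It therefore changes $\cR$ by a matrix of rank at most $4$ and norm at most $2/\eta$, and each entry of $\tau(\cR)$ by at most $8/(d\eta)$. The Efron--Stein inequality gives $\E\|\tau(\cR)-m\|\le C/(\eta\sqrt d)$. Take expectations in $(\cH_0-\mathrm i\eta)\cR+(J\otimes W)\cR=I$, and use these facts with \eqref{eq:score}. We obtain
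\[
\big\|(\cH_0-\mathrm i\eta-JmJ)\,\E\cR-I\big\|\le C\beta/\eta^2 .
\]
Let $\cM=(\cH_0-\mathrm i\eta-JmJ)^{-1}$. This is the resolvent of the Hermitian matrix $\cH_0-Jm_0J$ at the point $\mathrm i(\eta+v)$. Hence $\|\cM\|\le1/\eta$, and
\[
\|m-\tau(\cM)\|\le\rho:=C\beta/\eta^3 .
\]
The hypothesis ensures $\rho\le\eta$. Since $\cM\cM^*=\cM^*\cM=\im\cM/(\eta+v)$, it follows that
\begin{equation}\label{eq:contract}
\tau(\cM\cM^*)\preceq\frac{v+\rho}{v+\eta}I_2\preceq I_2 .
\end{equation}

\emph{Step 2: comparing two shifts.}
Fix $x\in\R$. Let $(m,\cM)$ correspond to $\Omega+xI$, and $(m',\cM')$ to $\Omega+(x-t)I$. Put $D=m-m'$ and $\Lambda=J(D-tJ)J$. The resolvent identity gives $\cM-\cM'=\cM\Lambda\cM'$. For any $\Lambda'\in\C^{2\times2}$, Cauchy--Schwarz and \eqref{eq:contract} give
\[
\big|\tr\big[\Lambda'\tau(\cM\Lambda\cM')\big]\big|\le\frac1d\|\Lambda'\cM\|_F\|\Lambda\cM'\|_F\le\|\Lambda'\|_F\|\Lambda\|_F ,
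\]
where the last two norms are those of $2\times2$ matrices. Thus $\|\tau(\cM-\cM')\|_F\le\|D-tJ\|_F$, and so
\[
\|D\|_F\le\|D-tJ\|_F+3\rho .
\]
Also $\|D\|_F\le3/\eta$. Therefore
\begin{equation}\label{eq:key}
2t\re\tr(JD)-2t^2=\|D\|_F^2-\|D-tJ\|_F^2\le18\rho/\eta .
\end{equation}

Let $g(x)=U_\eta(\Omega+xI)$. Since $U_\eta=\frac1{2d}\E\log|\det(\cH-\mathrm i\eta)|$, we have $g'(x)=\frac12\re\tr(Jm)$. So \eqref{eq:key} gives
\[
g'(x)-g'(x-t)\le\frac t2+\frac{5\rho}{\eta t}.
\]
Integrating over $x\in[0,t]$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eigs}]
Since $C_1$ is large, the hypothesis makes $\beta$ smaller than any absolute constant that we need. In particular $n\ge C_0d$.

Let $\Omega=(I-B^{-1})/\sqrt\gamma$, so that $\Omega+W=(S-B^{-1})/\sqrt\gamma$. If $\lambda_i$ are the eigenvalues of $I-BS$, then those of $S^{-1}(\Omega+W)$ are
\[
\omega_i=\frac{-\lambda_i}{\sqrt\gamma\,(1-\lambda_i)} .
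\]
Let $\mu$ be the expected empirical distribution of the $\omega_i$, and put
\[
\Psi(z)=\frac1d\E\log|\det(\Omega+W-zS)|=\frac1d\E\log\det S+\int\log|z-\omega|\,d\mu(\omega).
\]
By \eqref{eq:moments}, $\E|\log\det S|$ and $\int|\omega|\,d\mu$ are finite.

For $|z|\le3$ we have $\Omega+W-zS=(\Omega-zI)+(1-\sqrt\gamma z)W$, with $|1-\sqrt\gamma z|\ge\frac12$. Apply Lemma~\ref{lem:wegner} after factoring out this scalar. It shows that replacing each $\log\sigma$ in $\Psi(z)$ by $\frac12\log(\sigma^2+\eta^2)$ costs at most $C\sqrt\eta$. The latter function of $\sigma$ is $\frac1{2\eta}$-Lipschitz. So, by Weyl's inequality for singular values, dropping the term $\sqrt\gamma zW$ then costs at most $C\sqrt\gamma/\eta$. Thus
\[
|\Psi(z)-U_\eta(\Omega-zI)|\le C\sqrt\eta+C\beta/\eta .
\]
Choose $\eta=\beta^{2/9}$ and $t=\beta^{1/27}\le\frac12$. Lemma~\ref{lem:curv} gives
\begin{equation}\label{eq:second}
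\Psi(z+t)-2\Psi(z)+\Psi(z-t)\le\frac{t^2}2+Ct^3\qquad(|z|\le2).
\end{equation}

Fix $r\in[0,\frac32]$ and let $R=r+t$. The average of $\log|z-\omega|$ over the disc $|z|\le R$ is
\[
\Phi(\omega)=\begin{cases}\log R-\frac12+|\omega|^2/(2R^2),&|\omega|\le R,\\ \log|\omega|,&|\omega|>R.\end{cases}
\]
This function has a Lipschitz gradient. Its second derivative in the real direction is $R^{-2}$ inside the disc, and $-\re\omega^{-2}\ge-R^{-2}$ outside. Hence $\Phi(\omega+t)-2\Phi(\omega)+\Phi(\omega-t)$ equals $t^2/R^2$ when $|\omega|\le r$, and it is always at least $-t^2/R^2$. Let $p=\mu(|\omega|>r)$. Averaging \eqref{eq:second} over the disc gives $(1-2p)/R^2\le\frac12+Ct$, and therefore
\[
p\ge\frac{2-r^2}4-Ct .
\]
Finally take $r=\sqrt s/(1-\sqrt{2\gamma})$, so that $r^2\le s+C\beta$. If $|\lambda_i|^2\le s\gamma$, then $|\omega_i|\le r$. The expected fraction of indices with $|\lambda_i|^2>s\gamma$ is thus at least $(2-s)/4-C\beta^{1/27}$. This proves the theorem for large $C_1$.
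\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, part 1]
We have $\cL(A,u)\ge F(B)$, and $F$ is continuous, so we may assume that $B$ is invertible. Put $b=2-\delta/2$. By \eqref{eq:schur} and Theorem~\ref{thm:eigs},
\[
F(B)\ge d\gamma^L\int_0^bLs^{L-1}\frac{b-s}4\,ds=\frac{d\gamma^Lb^{L+1}}{4(L+1)} .
\]
It remains to note that $(b/2)^{L+1}\ge(1-\delta/4)^{2L}\ge(1-\delta/2)^L$.
\end{proof}

\subsection{The matching upper bound}\label{app:upper}

Throughout this subsection $L/d\to0$ and $d/n\to0$. By passing to subsequences, we may assume that $L$ is constant or that $L\to\infty$.

Let $Y$ be a $d\times d$ matrix with independent $\mathcal N(0,2/d)$ entries. Its parts $Y_s=(Y+Y^\top)/2$ and $Y_a=(Y-Y^\top)/2$ are independent. We use the following classical limits, all in probability.
\begin{itemize}
\item The empirical spectral laws of $Y_s$ and $\mathrm iY_a$ tend to the semicircle law on $[-2,2]$, and their norms tend to $2$ \citep[Chapters 2 and 5]{baisilver}.
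\item The empirical spectral law of $W$ tends to the same law \citep{baiyin88}.
\item For fixed $k$, $\|Y^k\|\le(k+1+o(1))2^{k/2}$ \citep{baiyin86}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, part 2]
We have $\cL(\Arot,0)=\gamma^L\E\|N^L\|_F^2$, where $N=W+K+\sqrt\gamma KW$.

By the first two limits and \eqref{eq:edge}, the ordered eigenvalues of $W$, $Y_s$ and $\mathrm iY_a$ are all uniformly within $o(1)$ of the semicircle quantiles, in probability. Choose an orthogonal $O$, depending only on $Y_a$, that puts $Y_a$ in ordered real canonical form. Then $\|O^\top Y_aO-K\|\to0$. By independence, $O^\top Y_sO$ has the law of $Y_s$. This matrix and $W$ are both orthogonally invariant, so we may couple them to have the same Haar-distributed eigenvectors, matched in the order of the eigenvalues. Under this coupling,
\begin{equation}\label{eq:couple}
\|N-O^\top YO\|\to0\quad\text{in probability.}
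\end{equation}

Suppose that $L$ is constant. All fixed moments of $\|N\|$ and $\|Y\|$ are bounded, so \eqref{eq:couple} gives $\frac1d\E\|N^L\|_F^2=\frac1d\E\|Y^L\|_F^2+o(1)$. The last expectation tends to $2^L$, because only the fully nested pairing contributes to leading order in Wick's formula for $\tr(Y^L(Y^\top)^L)$.

Suppose that $L\to\infty$, and fix $k$. Let $\mathcal S$ be the set of data matrices $G$ for which $\|W\|\le3$ and $\|N^k\|\le(k+2)2^{k/2}$. By \eqref{eq:couple} and the third limit, $\mathcal S$ eventually has probability at least $\frac12$. Let $0<t\le1$. By Gaussian isoperimetry, outside an event of probability at most $e^{-t^2d/2}$ there is $G'\in\mathcal S$ with $\|G-G'\|_F\le t\sqrt d$. Since $\|G'\|\le2\sqrt n$, the corresponding matrices satisfy
\[
\|W-W'\|\le\frac{\|G-G'\|\,(\|G\|+\|G'\|)}{\sqrt{nd}}\le5t .
\]
For $t$ small enough in terms of $k$ alone, this implies $\|N\|\le C$ and $\|N^k\|\le(k+3)2^{k/2}$. On the exceptional event we use Cauchy--Schwarz and the bound $\E\|N\|^{4L}\le C^{L}$, which follows from \eqref{eq:moments}. By submultiplicativity of the norm,
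\[
\frac1d\E\|N^L\|_F^2\le\E\|N^L\|^2\le C^{k}\big(2(k+3)^{2/k}\big)^L+C^Le^{-t^2d/4}.
\]
The last term tends to zero because $L/d\to0$. So the upper limit of the $L$-th root of the left side is at most $2(k+3)^{2/k}$. Let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, part 3]
Let $\xi$ be a uniformly chosen eigenvalue of $W$, and let $b=(1-a_*)/(a_*\sqrt\gamma)$. By Theorem~\ref{thm:sym}, $a_*\to1$, $b$ is bounded, and
\[
\Big(\frac{\Lsym}{d\gamma^L}\Big)^{1/(2L)}=a_*\|\xi-b\|_{(2L)}\le\|\xi\|_{(2L)} .
\]
By weak convergence and \eqref{eq:moments}, the moments of $\xi$ tend to those of the semicircle law. Its odd moments vanish and its $2k$-th moment is $\Cat_k$. For fixed $k$, it follows that $\|\xi\|_{(2k)}\to\Cat_k^{1/(2k)}$ and $\|\xi-b\|_{(2k)}\ge\Cat_k^{1/(2k)}-o(1)$. This settles the case of constant $L$.

If $L\to\infty$, monotonicity of the norms gives $\liminf\|\xi-b\|_{(2L)}\ge\sup_k\Cat_k^{1/(2k)}=2$. On the other hand, \eqref{eq:edge} gives $\|\xi\|_{(2L)}\le2+o(1)$. Since $\Cat_L^{1/(2L)}\to2$, the claim follows.
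\end{proof}

\paragraph{Untied layers.}
Give layer $j$ the parameters $u=0$ and $A_j=(1+\sqrt\gamma\,t_j)^{-1}\Sigma^{-1}$, where $t_j=2\cos\frac{(2j-1)\pi}{2L}$. As in \eqref{eq:error}, the loss is at most $d\gamma^L(1-2\sqrt\gamma)^{-2L}\E\|p(W)\|^2$, where $p(x)=\prod_j(x-t_j)$. This rescaled Chebyshev polynomial satisfies $p(z+1/z)=z^L+z^{-L}$. Hence $|p(x)|\le2(1+\sqrt s+s)^L$ for $|x|\le2+s$ and $s\ge0$. Take $s=(\|W\|-2)_+$ and use \eqref{eq:edge}. The loss is at most $4d((1+o(1))\gamma)^L$, as claimed after Theorem~\ref{thm:sharp}.

\subsection{The global optimum}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The number $F(B)$ is the squared Gaussian $L^2$ norm of the matrix polynomial $G\mapsto(I-BS)^L$, whose part of degree two is $-LBS$. All norms on polynomials of degree at most $2L$ are equivalent. So $F(B)\ge c_{n,d,L}\|B\|_F^2$ with $c_{n,d,L}>0$, and $F$ attains its minimum. A minimizer is nonzero because $F(a_*I)<F(0)$. The claim in the proof of Theorem~\ref{thm:sym} then forces $u=0$.

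\emph{Part 1.} The upper bound is \eqref{eq:upper}. For the lower bound, choose an absolute constant $d_0$ such that $\delta\le1$ whenever $d>d_0$ and $n\ge C_0d$. If $d>\max(d_0,L)$, part 1 of Theorem~\ref{thm:sharp} gives $F(B)\ge d(\gamma/4)^L\ge d(\eps^2/8)^L$.

Now let $d\le\max(d_0,L)$. If $\tr B\le d/2$, then \eqref{eq:schur} and Jensen's inequality give
\[
F(B)\ge d\,\big|\E\tr(I-BS)/d\big|^{2L}\ge d\,4^{-L},
\]
which suffices. Otherwise we may assume $B_{11}\ge\frac12$. Use the Schur complement with $k=1$ to write $S=S'+\Theta e_1e_1^\top$. Here $S'$ is independent of $\Theta$, and $n\Theta/2$ has the Gamma law of shape $\nu=(n-d+1)/2\ge n/4$. Given $S'$, the $(1,1)$ entry of $(I-BS)^L$ is a polynomial in $\Theta$ of degree $L$, with leading coefficient $(-B_{11})^L$. Under this Gamma law, the smallest second moment of a monic polynomial of degree $L$ is that of the Laguerre polynomial, namely $L!\,\nu(\nu+1)\cdots(\nu+L-1)$. Hence
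\[
F(B)\ge4^{-L}(2/n)^{2L}L!\,\nu^L\ge\Big(\frac L{4en}\Big)^L .
\]
In the present case $d\le C^L$ and $d+L\le CL$, so this is at least $d(c\eps)^{2L}$.

\emph{Part 2.} Note that $\eps\le\theta$. For $d=1$ the claim follows from Theorem~\ref{thm:sym}, so let $d\ge2$. Let $B$ minimize $F$. By \eqref{eq:schur}, \eqref{eq:upper} and Markov's inequality, the following event has probability at least $0.9$:
\[
\mathcal E_1:\quad\text{the spectral radius of $I-BS$ is at most }r:=Cd^{1/(2L)}\eps .
\]
We have $r\le C\theta\le\frac18$ and $r^2\sqrt n\le C\theta$. In particular $B$ is invertible. Let $D=I-B^{-1}$, and choose unit vectors $p,q$ with $p^\top Dq=\|D\|$. After a rotation we may assume that $p,q\in\operatorname{span}(e_1,e_2)$. Put
\[
\phi(z)=p^\top\big((1-z)S-B^{-1}\big)^{-1}q .
\]
On $\mathcal E_1$, all poles of $\phi$ satisfy $|z|\le r/(1-r)<2r$.

Fix $z$ with $|z|=2r$, and use the Schur complement with $k=2$. With $n'=n-d+2$ we have $\Theta=(n'I+\sqrt{2n'}\,W')/n$, where $W'$ is the matrix $W$ for dimension $2$ and $n'$ examples. By block inversion, the leading $2\times2$ block of $((1-z)S-B^{-1})^{-1}$ is almost surely
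\[
\frac{n}{(1-z)\sqrt{2n'}}\,(\Omega'+W')^{-1},
\]
where $\Omega'$ depends only on $z$, $B$, $S_{12}$ and $S_{22}$. Conditionally on $\Omega'$, Lemma~\ref{lem:wegner} gives $\Prob(\sigma_{\min}(\Omega'+W')\le s)\le Cs$. Thus $\Prob(|\phi(z)|\ge t\sqrt n)\le C/t$, and so $\E|\phi(z)|^{1/2}\le Cn^{1/4}$. By Fubini's theorem, Markov's inequality and \eqref{eq:moments}, each of the next two events has probability at least $0.9$:
\[
\mathcal E_2:\quad\text{the mean of $|\phi|^{1/2}$ on $|z|=2r$ is at most }Cn^{1/4};\qquad
\mathcal E_3:\quad\|S-I\|\le C\eps\le\tfrac1{10}.
\]

Fix an outcome in $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$. The function $\psi(z)=z^2\phi(z)+z\,p^\top S^{-1}q$ is holomorphic on $|z|\ge2r$, including at infinity. The Neumann series gives
\[
\psi(\infty)=-p^\top S^{-1}(D+S-I)S^{-1}q .
\]
Since $|\psi|^{1/2}$ is subharmonic, $|\psi(\infty)|\le C(r^2\sqrt n+r)\le C\theta$. On the other hand, $\|S^{-1}-I\|\le\frac19$ gives $|\psi(\infty)|\ge\frac12\|D\|-C\eps$. So $\|D\|\le C\theta\le\frac12$, and $B=(I-D)^{-1}$ satisfies $\|B-I\|\le C\theta$.
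\end{proof}

\subsection{Gradient dominance and convergence}

\begin{proof}[Proof of Lemma~\ref{lem:radial}]
Write $[\cdot,\cdot]$ for the commutator, and define
\[
\mathcal C(Y)=a_*^{-1}S^{-1/2}[H_0,Y]S^{-1/2},\qquad \chi=2a_*^{-1}\|S^{-1}\|\,\|H_0\| .
\]
Then $\|\mathcal C(Y)\|_F\le\chi\|Y\|_F$. Since $T^L=S^{-1/2}H^LS^{1/2}$, we have $T^L-(T^L)^\top=\mathcal C(H^L)$. Moving $B$ in the direction $V$ moves $H$ in the direction $\Delta$. So \eqref{eq:split} gives
\[
\langle\nabla F_1(B),V\rangle=\E\Big\langle\mathcal C(H^L),\ \mathcal C\Big(\sum_{j=0}^{L-1}H^j\Delta H^{L-1-j}\Big)\Big\rangle .
\]
For the first factor we use the identity
\[
[H_0,H^L]=H_0H^{L-1}\Delta-\Delta H^{L-1}H_0 .
\]
It gives $\|\mathcal C(H^L)\|_F\le\chi\|H^{L-1}\Delta\|_F$. For the second factor, work in an eigenbasis of $H$. The weighted AM--GM inequality and the symmetry of $\Delta$ give $\|H^j\Delta H^{L-1-j}\|_F\le\|H^{L-1}\Delta\|_F$ for each $j$. Therefore, by \eqref{eq:gamma} and \eqref{eq:weight},
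\[
|\langle\nabla F_1(B),V\rangle|\le\E\big[\chi^2L\|H^{L-1}\Delta\|_F^2\big]\le\E[\chi^2\Gamma]\le81\|\chi^2\|_{(2L)}\,\cD(B).
\]
We have $\|H_0\|\le C\eps+2\|S-I\|$. Cauchy--Schwarz and \eqref{eq:moments} with $p=8L$ give $\|\chi^2\|_{(2L)}\le C\eps^2\le C/C_0$. The first claim follows for large $C_0$.

For the second claim, let $q=\|H_0^{L-1}\Delta\|_F^2=\tr(H_0^{2L-2}SVSV)$. This is a nonnegative polynomial of degree at most $4L$ in $G$. Since $H_0$ commutes with $S$, we have $\|H_0^{L-1}V\|_F^2\le\|S^{-1}\|^2q$. By invariance, $\E H_0^{2L-2}$ is a scalar matrix. Using \eqref{eq:weight}, \eqref{eq:moments} and \eqref{eq:gamma},
\[
\frac{\E\tr H_0^{2L-2}}d\,\|V\|_F^2=\E\|H_0^{L-1}V\|_F^2\le C\,\E q\le C\,\cD(B).
\]
If $L=1$, the fraction on the left equals $1$. If $L\ge2$, its numerator is the loss of $(\Asym,0)$ with $L-1$ loops. By part 1 of Theorem~\ref{thm:opt}, the fraction is then at least $(c\eps)^{2L-2}$. This proves the second claim for small $c_2$.
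\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
We may assume $V\ne0$. By Lemma~\ref{lem:radial},
\begin{equation}\label{eq:sandwich}
\tfrac12\cD(B)\le\langle\nabla F(B),V\rangle\le\tfrac32\cD(B).
\end{equation}
Integrate the upper bound along the segment from $a_*I$ to $B$, and then use the convexity of $F_0$:
\[
\gap(A)\le\tfrac32\big(F_0(B)-F_0(a_*I)\big)\le\tfrac32\cD(B).
\]
The lower bound in \eqref{eq:sandwich} gives $\|\nabla F(B)\|_F^2\ge\cD(B)^2/(4\|V\|_F^2)$. By Lemmas~\ref{lem:convex} and~\ref{lem:radial}, $\|V\|_F^2$ is at most both $4d\,\cD(B)^{1/L}$ and $\cD(B)/(6\alpha)$. Hence
\[
\|\nabla F(B)\|_F^2\ge\max\Big\{\frac{\cD(B)^{2-1/L}}{16d},\ \frac32\alpha\cD(B)\Big\}\ge\max\Big\{\frac{\gap(A)^{2-1/L}}{36d},\ \alpha\gap(A)\Big\}.
\]
Finally, $\nabla_A\cL(A,0)=\Sigma^{1/2}\nabla F(B)^\top\Sigma^{1/2}$ has Frobenius norm at least $\lambda_0\|\nabla F(B)\|_F$.
\end{proof}

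\begin{proof}[Proof of Theorem~\ref{thm:flow}]
By Proposition~\ref{prop:loss}, $\nabla_u\cL(A,0)=0$. A symmetric $B$ commutes with the reflections along the vectors of an orthonormal eigenbasis. By invariance so does $\nabla F(B)$, which is therefore diagonal in that basis, and hence symmetric. So the flow stays in the set where $u=0$ and $A$ is symmetric. It exists for all time because $F$ is coercive.

Along the flow, $\frac d{dt}\gap=-\|\nabla_A\cL\|_F^2$. Theorem~\ref{thm:dom} gives $\frac d{dt}\gap\le-\alpha\lambda_0^2\gap$. For $L\ge2$, while the gap is positive, it also gives
\[
\frac d{dt}\gap^{-(1-1/L)}\ge\Big(1-\frac1L\Big)\frac{\lambda_0^2}{36d}\ge\frac{\lambda_0^2}{72d}.
\]
Integrating these two inequalities proves part 1. By \eqref{eq:sandwich} and Lemma~\ref{lem:radial},
\[
\frac d{dt}\|A-\Asym\|_F^2=-2\langle\nabla F(B),V\rangle\le-6\alpha\|V\|_F^2\le-6\alpha\lambda_0^2\|A-\Asym\|_F^2 ,
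\]
which proves part 2.
\end{proof}

\end{document}
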